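\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools, bbm}
\usepackage{enumitem, geometry}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{example*}{Random effects example}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\K}{\mathsf{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
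\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\title{De-initialization by residuals:\\ optimal convergence rates for log-concave Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
De-initialization reduces a two-block Gibbs sampler to the chain of one block, but it does not say how fast that chain converges.
We show that the rate $1-1/d$ known from slice sampling is universal.
For every log-concave distribution on $\R^d\times\R^k$, subtracting from the first block its conditional mean yields a Gibbs sampler with spectral gap at least $1/(8d)$, and at least $(1-o(1))/d$ as $d\to\infty$.
The leading constant is optimal.
The bound needs no smoothness or strong convexity, and it depends neither on $k$ nor on the correlation between the blocks.
If the density is even in the first block, the ordinary Gibbs sampler moreover contracts relative entropy by a factor $1-c/d$.
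We deduce Wasserstein ergodicity bounds, in particular for slice samplers with any number of even log-concave factors.
\end{abstract}

\section{Introduction}

The speed of a Gibbs sampler depends on the coordinates in which it is run.
Finding good coordinates is therefore a basic problem of Markov chain Monte Carlo, see \cite{GSC,RS,PRS}.
A small hierarchical model shows what is at stake.

\begin{example*}
A parameter $Y\in\R$ has a flat prior, effects $X_1,\dots,X_d$ scatter around $Y$ with density $g$, and observations $z_i$ scatter around $X_i$ with density $h$.
The posterior density is
\[
 p(x,y)\propto\prod_{i=1}^d g(x_i-y)\,h(z_i-x_i).
\]
Let $g$ and $h$ be centred Gaussian densities with variances $\tau^2$ and $1$.
Updating $X$ and $Y$ in turn gives spectral gap $\tau^2/(1+\tau^2)$.
Replacing $X_i$ by $X_i-Y$ gives $1/(1+\tau^2)$.
Either value can be arbitrarily small.
In contrast, the residual $X-\E(X\mid Y)$ is independent of $Y$, so that in these coordinates the sampler is exact.
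For uniform, Laplace or logistic errors the independence is lost, because the shape and possibly the support of the conditional distribution change with $y$.
It is then not clear that passing to residuals achieves anything.
\end{example*}

By the de-initialization principle of Roberts and Rosenthal \cite{RR01}, it suffices to study the chain of one block.
Hasenpflug \cite{H} carries this principle over to Wasserstein distances and applies it to Gibbs sampling and to slice sampling.
The rate of the reduced chain has to be found separately.
For Gibbs sampling this is done in \cite[Section 4.2]{H} for a bivariate Gaussian distribution, where the correlation determines the rate.
For slice sampling, which is a Gibbs sampler on $\R^d\times\R$, the rate $d/(d+1)$ is obtained in \cite[Section 4.3]{H} for log-concave densities with homothetic ellipsoidal level sets.
There the two blocks are uncorrelated, and the dimension alone slows the chain down.

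This article shows that for log-concave targets nothing worse than the second effect remains once the conditional mean is removed.
Let $(X,Y)$ be any log-concave random vector in $\R^d\times\R^k$.
\begin{itemize}
\item The Gibbs sampler for $(X-\E(X\mid Y),Y)$ has spectral gap at least $1/(8d)$.
The smallest possible gap is $(1+o(1))/d$, uniformly in $k$ (Theorem \ref{T:gap}).
Thus slice sampling of $e^{-\|x\|}$ is asymptotically the slowest of all these samplers.
\item If the density is even in $x$, no change of coordinates is needed, and every iteration contracts relative entropy by a factor $1-c/d$ (Theorem \ref{T:entropy}).
This gives fast convergence from deterministic starting points.
\end{itemize}
Subtracting an affine function of $Y$, which suffices for Gaussian targets, cannot give a bound that is free of $k$ (Example \ref{Ex:affine}).

The closest earlier result is the bound $1/(d+1)$ of Natarovskii, Rudolf and Sprungk \cite{NRS} for the spectral gap of simple slice sampling, see also \cite{Sch}.
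Like the analysis in \cite{H}, it relies on the auxiliary variable being scalar and the slices being nested.
Reparametrizations based on conditional moments are discussed in \cite{PRS}, and exact rates are available for Gaussian targets \cite{RS}.
For hierarchical models there are bounds in a large data limit \cite{AZ}.
Ascolani, Lavenant and Zanella \cite{ALZ} prove entropy contraction for random scan Gibbs sampling at a rate given by a condition number, which requires a smooth and strongly convex potential.
Kook and Vempala \cite{KV} bound the gap of single coordinate updates on a convex body in terms of its inradius and its Poincar\'e constant.
Our bounds involve no property of the log-concave target other than $d$.

The geometric input is the recent proof by OpenAI \cite{OAI} of the logarithmic Brunn--Minkowski inequality, which was conjectured in \cite{BLYZ}; see \cite{LSX} for centred bodies.
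We use both the inequality and the tensor estimate behind it.
They show that the marginal potential of $Y$ must be strongly curved wherever the conditional distribution of the residual changes quickly.
The remaining obstacle is that this change is typically concentrated at the boundary of the support, which the sampler never visits.
We overcome it with an exact identity (Lemma \ref{L:dilation}): the Dirichlet form of a Gibbs sampler is unchanged if the sample is weighted by the radial derivative of its potential, divided by $d$.
For uniform conditional distributions this amounts to moving the sample to the boundary.

Section \ref{S:prelim} fixes notation and states the results we take from the literature.
The main theorems are stated and proved in Section \ref{S:main}.
Section \ref{S:applications} contains consequences for Wasserstein ergodicity and slice sampling, and the examples showing optimality.
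Two technical lemmas are proved in the appendix.

\section{Preliminaries}\label{S:prelim}

\subsection{General notation}

We write $\lambda_d$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, and $W_{\|\cdot\|}$ for the induced 1-Wasserstein distance.
Minimum and maximum are denoted by $\wedge$ and $\vee$, and $\partial_\theta$ is the derivative with respect to $y$ in direction $\theta$.
A \emph{convex body} is a compact convex set with non-empty interior.
It is \emph{symmetric} if $\K=-\K$, and $h_\K$ is its support function.

For a non-negative random variable $f$ let $\Ent f:=\E(f\log f)-\E f\log \E f$.
If $\mu$ has density $f$ with respect to $\nu$, then $\KL(\mu\mid\nu)$ and $\chi^2(\mu\mid\nu)$ are the entropy and the variance of $f$ under $\nu$.
Otherwise both are infinite.
The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line.

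\subsection{Log-concave distributions}

Log-concave densities are taken to be upper semi-continuous.
They decay at least exponentially, and their marginals are log-concave.
We need the following further facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F:var} If $X\in\R^d$ has density proportional to $e^{-V}$ with $V$ convex, then $\E V(X)\le\inf V+d$ and $\Var V(X)\le d$, see \cite{FMW}.

\item\label{F:BL} \emph{Brascamp--Lieb inequality} \cite{BL}.
Let $Y$ have density proportional to $e^{-W}$ on a convex body, with $W$ smooth and convex.
If a Lipschitz function $h$ satisfies $(\partial_\theta h(y))^2\le a(y)\,\partial_\theta^2W(y)$ for almost all $y$ and all $\theta$, where $a\ge0$, then $\Var h(Y)\le\E a(Y)$.
(If $\nabla^2W$ is degenerate, add $\varepsilon\|y\|^2$ to $W$ and let $\varepsilon\to0$.)

\item\label{F:logBM} \emph{Logarithmic Brunn--Minkowski inequality} \cite{OAI}.
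For symmetric convex bodies $\K,\mathsf L\subseteq\R^d$ and $\alpha\in[0,1]$, the set
\[
 \K^\alpha\mathsf L^{1-\alpha}:=\big\{x\in\R^d \mid x\cdot\xi\le h_\K(\xi)^\alpha h_{\mathsf L}(\xi)^{1-\alpha}\ \text{for all }\xi\ne0\big\}
\]
has volume at least $\lambda_d(\K)^\alpha\lambda_d(\mathsf L)^{1-\alpha}$.

\item\label{F:needle} \emph{Needle decomposition} \cite{Kl}.
Let $n\ge2$, and let $g:\R^n\to\R$ satisfy $\int(1+\|z\|)|g|\,\d z<\infty$ and $\int g\,\d z=0$.
Up to a null set, $\{g\neq0\}$ is covered by a measurable family of disjoint, possibly unbounded segments.
Lebesgue measure on their union disintegrates into measures with log-concave densities on the segments, and $g$ has integral zero with respect to almost every one of these measures.

\item\label{F:1d} Let $q$ be a log-concave density on $\R$ with distribution function $\Phi$.
Then $-\log(1-\Phi)$ is convex and $I:=q\circ\Phi^{-1}$ is concave on $(0,1)$, see \cite{Bob}.
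With $\bar v:=v\wedge(1-v)$, it follows that $I(v)\ge\bar v\sup q$, and that $I(v')/I(v)\in[1/2,3/2]$ whenever $|v'-v|\le\bar v/2$.
\end{enumerate}

\subsection{Gibbs sampling and de-initialization}\label{S:gibbs}

Let $(X,Y)\sim\pi$, with marginals $\pi_1,\pi_2$ and conditional distributions $\pi_{1|2},\pi_{2|1}$.
From $(x,y)$, the kernel $\mathtt{Gibbs}$ draws $x'\sim\pi_{1|2}(y,\cdot)$ and then $y'\sim\pi_{2|1}(x',\cdot)$.
It is de-initialized by the chain of either block.
The second block has transition kernel $Q:=\pi_{1|2}\pi_{2|1}$, which is a positive self-adjoint contraction on $L^2(\pi_2)$ with Dirichlet form
\begin{equation}\label{E:dirichlet}
 \mathcal E(F):=\langle F,F-QF\rangle=\E\Var\big(F(Y)\mid X\big)=\min_G\E\big(F(Y)-G(X)\big)^2 .
\end{equation}
The \emph{spectral gap} of the sampler is $\gap(X,Y):=\inf_F\mathcal E(F)/\Var F(Y)$, where the infimum may be restricted to bounded non-constant $F$.
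It equals one minus the squared maximal correlation of $X$ and $Y$ \cite{LWK}.

After each iteration, the second block has the correct conditional distribution given the first.
Hence the $\chi^2$-divergence and the relative entropy of the full chain equal those of its first block.
Each half step contracts the $\chi^2$-divergence of the current block by the factor $1-\gap(X,Y)$.
Therefore every initial distribution $\mu$ with second marginal $\mu_2$ satisfies
\begin{equation}\label{E:chi2}
 \chi^2(\mu\,\mathtt{Gibbs}^n\mid\pi)\le\big(1-\gap(X,Y)\big)^{2n-1}\chi^2(\mu_2\mid\pi_2),\qquad n\ge1 .
\end{equation}

\section{Convergence of the de-initializing chain}\label{S:main}

\begin{assumption}\label{A:lc}
Let $d,k\ge1$, and let $(X,Y)\sim\pi$ have a log-concave Lebesgue density $p$ on $\R^d\times\R^k$, with marginal densities $p_1$ and $p_2$.
\end{assumption}

\begin{definition}
Set $m(y):=\E(X\mid Y=y)$ and call $R:=X-m(Y)$ the \emph{residual}.
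The \emph{residual Gibbs sampler} $\mathtt{RGibbs}$ is the Gibbs sampler for $(R,Y)$, expressed in the original coordinates.
From $(x,y)$ it draws $\tilde x\sim\pi_{1|2}(y,\cdot)$, sets $r:=\tilde x-m(y)$, draws $y'$ from the density proportional to $y'\mapsto p(r+m(y'),y')$, and moves to $(r+m(y'),y')$.
\end{definition}

The kernel $\mathtt{RGibbs}$ leaves $\pi$ invariant, and it equals $\mathtt{Gibbs}$ if $m$ is constant.
Note that $(R,Y)$ need not be log-concave.

\begin{theorem}\label{T:gap}
Under Assumption \ref{A:lc} we have
\[
 \gap(R,Y)\ge\frac{1}{(1+\sqrt{2d+1})^2}\ge\frac1{8d},
\]
and also
\[
 \gap(R,Y)\ge\left(\frac{1-d^{-1/3}}{1+\sqrt{d+d^{2/3}+1}}\right)^2=\frac{1-O(d^{-1/3})}{d}.
\]
For all $d$ and $k$ there is a log-concave density, even in $x$, with $\gap(R,Y)\le1/(d+1)$.
\end{theorem}

\begin{example*}
If $g$ and $h$ are log-concave, then so is the posterior.
Each coordinate of $m(y)$ is a ratio of two one-dimensional integrals.
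Theorem \ref{T:gap} guarantees a spectral gap of at least $1/(8d)$ for all such error distributions, for all ratios of their scales, and for every data set with a well-defined posterior.
\end{example*}

\begin{theorem}\label{T:entropy}
Impose Assumption \ref{A:lc}, and let $p(-x,y)=p(x,y)$ for all $x$ and $y$.
Then
\begin{equation}\label{E:sdpi}
 \Ent\E\big(f(Y)\mid X\big)\le\Big(1-\frac cd\Big)\Ent f(Y)
\end{equation}
for all $f\ge0$ with finite entropy, where $c>0$ is universal.
Consequently,
\[
 \KL(\mu\,\mathtt{Gibbs}^n\mid\pi)\le\Big(1-\frac cd\Big)^n\KL(\mu_2\mid\pi_2)
\]
for all initial distributions $\mu$ and all $n\ge1$.
\end{theorem}

\begin{remark}
Linearizing \eqref{E:sdpi} at $f=1$ gives a spectral gap, so the order $1/d$ is optimal in Theorem \ref{T:entropy} as well.
We do not know whether the smallest gap in Theorem \ref{T:gap} is exactly $1/(d+1)$.
As is usual for Gibbs and ideal slice sampling, our bounds count iterations and do not address the cost of the conditional draws.
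\end{remark}

The two theorems are proved independently in the next two sections.

\subsection{Spectral gap through dilation}\label{S:gap}

We first treat a class of smooth targets that approximates all others.

\begin{assumption}\label{A:smooth}
Let $\ell_1,\dots,\ell_N$ be affine functions on $\R^d\times\R^k$ such that
\[
 V:=\frac1N\log\sum_{j=1}^Ne^{N\ell_j}
\]
satisfies $V(x,y)\ge a_1\|x\|-a_2$ for some $a_1,a_2>0$.
Let $p(x,y)\propto e^{-V(x,y)}\one_{\mathsf D}(y)$ for a convex body $\mathsf D\subseteq\R^k$.
\end{assumption}

In this setting, let $\E_y$ denote expectation given $Y=y$, and define
\begin{gather*}
 W(y):=-\log\int e^{-V(x,y)}\,\d x,\qquad \bar V(y):=\E_yV(X,y),\\
 U(r,y):=V\big(r+m(y),y\big)-\bar V(y).
\end{gather*}
These functions are smooth, and $U$ has bounded gradient on $\R^d\times\mathsf D$.
Given $Y=y$, the residual has density proportional to $e^{-U(\cdot,y)}$.

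The next lemma bounds the speed at which this density changes by the curvature of $W$.
It is a functional form of the local logarithmic Brunn--Minkowski inequality of \cite{KM,OAI,LSX}.
Related refinements of the Brascamp--Lieb inequality are studied in \cite{Ko,CLR}.

\begin{lemma}\label{L:curvature}
Impose Assumption \ref{A:smooth}, and set $\varepsilon_N:=(1+\log N)/N$.
The function
\[
 \omega(r,y):=r\cdot\nabla_rU(r,y)-U(r,y)+1+\varepsilon_N
\]
satisfies $\omega\ge1$, and
\[
 \E_y\left(\frac{\big(\partial_\theta U(R,y)\big)^2}{\omega(R,y)}\right)\le\partial_\theta^2W(y),\qquad y\in\mathsf D,\ \theta\in\R^k .
\]
\end{lemma}

\begin{proof}
Fix $y$ and $\theta$.
Let $\sigma_j:=e^{N(\ell_j-V)}$, so that $\sum_j\sigma_j=1$ and $\nabla V=\sum_j\sigma_j\nabla\ell_j$.
Let $\Psi$ be independent of $X$ and Gamma distributed with shape $1/N$ and rate $1$, and put $T:=V(X,y)-N^{-1}\log\Psi$.
Given $Y=y$, the pair $(X,T)$ has density proportional to
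\[
 \exp\Big(-t-\sum_j\psi_j(x,t)\Big),\qquad \psi_j(x,t):=e^{N(\ell_j(x,y)-t)} .
\]
This function has integral $\Gamma(1+1/N)e^{-W(y)}$.
Moreover $\psi_j(X,T)=\Psi\sigma_j(X,y)$, and $\E_yT-\bar V(y)$ does not depend on $y$.

Now replace $y$ by $y+s\theta$, and translate $(x,t)$ by $s\big(\partial_\theta m(y),\partial_\theta\bar V(y)\big)$.
This multiplies $\psi_j$ by $e^{Ns\beta_j}$, where
\[
 \beta_j:=\nabla_y\ell_j\cdot\theta+\nabla_x\ell_j\cdot\partial_\theta m(y)-\partial_\theta\bar V(y).
\]
Up to an affine function of $s$, we therefore have
\[
 W(y+s\theta)=-\log\iint\exp\Big(-t-\sum_je^{Ns\beta_j}\psi_j\Big)\,\d x\,\d t .
\]
We may differentiate under the integral, since $\sum_j\psi_j=\Psi$ has exponential moments.
With $e_j:=\E_y\psi_j$ and $f:=N\sum_j\beta_j\psi_j$, this gives
\[
 \partial_\theta^2W(y)=N^2\sum_j\beta_j^2e_j-\Var_yf .
\]
By the choice of the translation, the mean of the translated pair has derivative zero at $s=0$.
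This derivative equals $-\Cov_y\big((X,T),f\big)$, so $f$ is uncorrelated with all affine functions.
Lemma \ref{L:variance} in the appendix therefore bounds $\Var_yf$ by $N^2\sum_j\beta_j^2e_jc_j/(e_j+c_j)$, where $c_j:=\Cov_y(\psi_j,\log\psi_j)$.
Hence
\begin{equation}\label{E:curv}
 \partial_\theta^2W(y)\ge\sum_j\beta_j^2\,\frac{N^2e_j^2}{e_j+c_j}.
\end{equation}

Write $\bar\sigma_j:=\E_y\sigma_j$.
Since $\E\Psi=1/N$, $\Cov(\Psi,\log\Psi)=1$ and $\sigma_j\log\sigma_j\le0$, we have $e_j=\bar\sigma_j/N$ and
\[
 c_j=\bar\sigma_j+\frac1N\Cov_y(\sigma_j,\log\sigma_j)\le\bar\sigma_j\Big(1-\frac1N\E_y\log\sigma_j\Big).
\]
Thus $e_j+c_j\le\bar\sigma_j\omega_j$ for the constants
\[
 \omega_j:=1+\frac1N-\frac1N\E_y\log\sigma_j=1+\frac1N+\bar V(y)-\ell_j\big(m(y),y\big)\ge1 .
\]
By \eqref{E:curv} and the Cauchy--Schwarz inequality,
\[
 \partial_\theta^2W(y)\ge\E_y\sum_j\frac{\sigma_j\beta_j^2}{\omega_j}\ge\E_y\frac{\big(\sum_j\sigma_j\beta_j\big)^2}{\sum_j\sigma_j\omega_j}.
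\]
At the point $x=r+m(y)$ we have $\sum_j\sigma_j\beta_j=\partial_\theta U(r,y)$, and
\[
 1\le\sum_j\sigma_j\omega_j=1+\frac1N+r\cdot\nabla_rU-U-\frac1N\sum_j\sigma_j\log\sigma_j\le\omega(r,y).\qedhere
\]
\end{proof}

The weight $\omega$ is very large near the boundary of the effective support, so Lemma \ref{L:curvature} does not bound the Fisher information.
The following identity shows that the Dirichlet form nevertheless sees only the mean of $r\cdot\nabla_rU$.
It uses no convexity.

\begin{lemma}\label{L:dilation}
Let $(R,Y)$ be a random vector in $\R^d\times\R^k$ with $\E\|R\|<\infty$.
Suppose that, given $Y=y$, the vector $R$ has density proportional to $e^{-U(\cdot,y)}$, where $U(\cdot,y)$ is Lipschitz uniformly in $y$.
Let $F$ be bounded, and put $G(r):=\E(F(Y)\mid R=r)$.
Then $\E\big(R\cdot\nabla_rU(R,Y)\mid Y\big)=d$ and
\[
 \E\Big(\big(F(Y)-G(R)\big)^2\;R\cdot\nabla_rU(R,Y)\Big)=d\cdot\E\big(F(Y)-G(R)\big)^2 .
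\]
\end{lemma}

\begin{proof}
Integration by parts gives
\[
 \E_y\big(\phi(R)\,R\cdot\nabla_rU\big)=d\,\E_y\phi(R)+\E_y\big(R\cdot\nabla\phi(R)\big)
\]
for bounded Lipschitz $\phi$.
The choice $\phi=1$ yields the first claim.
The logarithm of the conditional density of $Y$ given $R=r$, taken with respect to the distribution of $Y$, is uniformly Lipschitz in $r$.
Hence $G$ is bounded and Lipschitz.
Take $\phi=(F(y)-G)^2$ and average over $y$.
The last term becomes $-2\,\E\big((F(Y)-G(R))\,R\cdot\nabla G(R)\big)$, which vanishes because $\E(F(Y)-G(R)\mid R)=0$.
\end{proof}

\begin{proposition}\label{P:smooth}
Impose Assumption \ref{A:smooth}.
Let $b\ge0$ and $\varepsilon\in[0,1)$ be such that $\Pb(U(R,y)<-b\mid Y=y)\le\varepsilon$ for all $y\in\mathsf D$.
Then
\[
 \gap(R,Y)\ge\left(\frac{1-\varepsilon}{1+\sqrt{d+b+1+\varepsilon_N}}\right)^2 .
\]
\end{proposition}

\begin{proof}
Let $\tilde U:=U\vee(-b)$.
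Define $(\tilde R,Y)$ by keeping the distribution of $Y$ and giving $\tilde R$ the conditional density proportional to $e^{-\tilde U(\cdot,y)}$.
This density is at most $(1-\varepsilon)^{-1}$ times that of $R$.
By the last expression in \eqref{E:dirichlet},
\begin{equation}\label{E:compare}
 \gap(R,Y)\ge(1-\varepsilon)\gamma,\qquad\text{where }\gamma:=\gap(\tilde R,Y).
\end{equation}
From now on $Q$ and $\mathcal E$ refer to $(\tilde R,Y)$.

Set $\tilde\omega:=r\cdot\nabla_r\tilde U+b+1+\varepsilon_N$ and $D:=d+b+1+\varepsilon_N$.
Where $U>-b$, we have $\tilde\omega\ge\omega$ and $\partial_\theta\tilde U=\partial_\theta U$.
Almost everywhere else, $\tilde\omega\ge1$ and $\partial_\theta\tilde U=0$.
Lemma \ref{L:curvature} thus gives
\[
 \E_y\left(\frac{\big(\partial_\theta\tilde U(\tilde R,y)\big)^2}{\tilde\omega(\tilde R,y)}\right)\le\frac{\partial_\theta^2W(y)}{1-\varepsilon}.
\]

Let $F$ be bounded with $\E F(Y)=0$, and let $G(r):=\E(F(Y)\mid\tilde R=r)$.
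The function $QF(y)=\E_yG(\tilde R)$ is Lipschitz on $\mathsf D$, with
\[
 \partial_\theta QF(y)=-\E_y\Big(\big(G(\tilde R)-QF(y)\big)\,\partial_\theta\tilde U(\tilde R,y)\Big).
\]
By the Cauchy--Schwarz inequality,
\[
 \big(\partial_\theta QF(y)\big)^2\le\frac{\partial_\theta^2W(y)}{1-\varepsilon}\;\E_y\Big(\big(G(\tilde R)-QF(y)\big)^2\tilde\omega\Big).
\]
We apply \ref{F:BL}, then the triangle inequality with weight $\tilde\omega$, and then both parts of Lemma \ref{L:dilation}.
Writing $\|\cdot\|_2$ for the norm of $L^2(\pi_2)$, we obtain
\begin{align*}
 \sqrt{1-\varepsilon}\,\|QF\|_2
 &\le\Big(\E\big[(G(\tilde R)-QF(Y))^2\tilde\omega\big]\Big)^{1/2}\\
 &\le\Big(\E\big[(G(\tilde R)-F(Y))^2\tilde\omega\big]\Big)^{1/2}+\Big(\E\big[(F(Y)-QF(Y))^2\tilde\omega\big]\Big)^{1/2}\\
 &=\sqrt D\,\Big(\sqrt{\mathcal E(F)}+\|F-QF\|_2\Big).
\end{align*}
By continuity, the resulting inequality holds for all centred $F\in L^2(\pi_2)$.
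On this space $1-\gamma$ is the largest point of the spectrum of $Q$.
Inserting approximate eigenvectors gives
\[
 \sqrt{1-\varepsilon}\,(1-\gamma)\le\sqrt D\,(\sqrt\gamma+\gamma).
\]
Dividing by $1+\sqrt\gamma$ and rearranging, we find $\sqrt\gamma\ge\sqrt{1-\varepsilon}/(1+\sqrt D)$.
The claim follows from \eqref{E:compare}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gap}]
By \ref{F:var} and Chebyshev's inequality, Proposition \ref{P:smooth} applies with $(b,\varepsilon)=(d,0)$, and for $d\ge2$ with $(b,\varepsilon)=(d^{2/3},d^{-1/3})$.
For $d=1$ the second bound of the theorem is trivial.
It remains to pass to the limit.
For fixed bounded $F$, the minimum in \eqref{E:dirichlet} may be restricted to $|G|\le\sup|F|$.
Hence $\mathcal E(F)$ and $\Var F(Y)$ are continuous in the joint distribution with respect to total variation, and lower bounds on the gap survive limits in total variation.

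Write $-\log p=\sup_{j\ge1}\ell_j$ with affine functions $\ell_j$.
Since $p$ decays exponentially, we may take the first $2d$ of them to be $\pm a_1x_i-a_2$ for suitable $a_1,a_2>0$.
Fix a convex body $\mathsf D$ in the interior of $\{p_2>0\}$.
For $N\ge2d$, the function $V_N:=N^{-1}\log\sum_{j\le N}e^{N\ell_j}$ satisfies Assumption \ref{A:smooth}, and
\[
 0\le V_N-\max_{j\le N}\ell_j\le\frac{\log N}{N}.
\]
So $e^{-V_N}\to p$ pointwise, with a common majorant that decays exponentially in $x$.
For every $y\in\mathsf D$, the conditional densities therefore converge in $L^1$, and the conditional means converge.
Translation is continuous in $L^1$, so the conditional densities of the residuals converge in $L^1$ too.
By dominated convergence, the corresponding distributions of $(R,Y)$ converge in total variation to the distribution of $(R,Y)$ under $\pi(\,\cdot\mid Y\in\mathsf D)$.
As $\varepsilon_N\to0$, both bounds hold for the latter.
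Finally let $\mathsf D$ increase to the interior of $\{p_2>0\}$.
The last assertion is proved in Example \ref{Ex:cone}.
\end{proof}

\subsection{Entropy contraction through localization}\label{S:entropy}

Throughout this section $p$ is even in $x$.
We add a level variable as in slice sampling.
Let $T:=-\log p(X,Y)+E$ with an independent standard exponential variable $E$, and put $Z:=(Y,T)$.
The pair $(X,Z)$ has density $e^{-t}\one_{\K_z}(x)$, where
\[
 \K_z:=\{x\in\R^d\mid p(x,y)\ge e^{-t}\},\qquad z=(y,t).
\]
Thus $X$ is conditionally uniform on the symmetric convex body $\K_Z$, and the set $\{(x,z)\mid x\in\K_z\}$ is convex.
We derive Theorem \ref{T:entropy} from two estimates for sets.
The first bounds the conductance profile.
The second says that very small sets spread out by a power of their measure.

\begin{proposition}\label{P:sets}
Let $u:=\Pb(Z\in\mathsf A)\in(0,1/2]$ and $P_{\mathsf A}:=\Pb(Z\in\mathsf A\mid X)$.
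\begin{enumerate}[label=\alph*)]
\item We have $\E\big(P_{\mathsf A}(1-P_{\mathsf A})\big)\ge10^{-4}\,u\sqrt{(\log(1/u)\wedge d)/d}$.
\item If $u\le e^{-48d}$, then $\E\big(P_{\mathsf A}\wedge u^{1/(32d)}\big)\ge u/4$.
\end{enumerate}
\end{proposition}

Following the localization method of Lov\'asz and Simonovits \cite{LS}, we reduce this to a one-dimensional parameter.

\begin{assumption}\label{A:segment}
Let $w$ be a positive log-concave function on an open interval.
For $s$ in this interval let $\K_s\subseteq\R^d$ be symmetric convex bodies such that $\{(x,s)\mid x\in\K_s\}$ is convex.
Let $(X,S)$ have density $w(s)\one_{\K_s}(x)$, and assume that the density $q(s)=w(s)\lambda_d(\K_s)$ of $S$ has supremum $1$.
\end{assumption}

In this setting let $\Phi$ be the distribution function of $S$, and let $s_0:=\Phi^{-1}(1/4)$.
By \ref{F:1d} we have $q(s_0)\ge1/4$.
The next two lemmas are stated for points to the right of the median.
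Their mirror images follow by replacing $S$ with $-S$.

\begin{lemma}\label{L:overlap}
Impose Assumption \ref{A:segment}.
Let $1-\Phi(s)=e^{-L}\le1/2$ and $|\Phi(s')-\Phi(s)|\le\varepsilon e^{-L}$, where $\varepsilon:=\frac1{20}\sqrt{(L\wedge d)/d}$.
Then
\[
 \lambda_d(\K_s\cap\K_{s'})\ge\tfrac17\big(\lambda_d(\K_s)\vee\lambda_d(\K_{s'})\big).
\]
\end{lemma}

\begin{proof}
Let $s_1:=\Phi^{-1}(1-e^{-L}/2)$, and write $s=\alpha s_0+(1-\alpha)s_1$ and $s'=\alpha's_0+(1-\alpha')s_1$.
Convexity of $-\log(1-\Phi)$ gives
\[
 \alpha\le\frac{\log2}{L+\log(3/2)}\le\frac{\log 2}{\log 3}.
\]
By \ref{F:1d} we have $|s'-s|\le2\varepsilon e^{-L}/q(s)$ and $s_1-s\ge e^{-L}/(3q(s))$.
Hence $|\alpha'-\alpha|\le6\varepsilon\alpha\le0.3\,\alpha$.
It follows that $\alpha(1-\alpha)$ and $\alpha'(1-\alpha')$ are both at least $\alpha/8$.
The relative entropy $H$ of the Bernoulli distribution with parameter $\alpha$ with respect to that with parameter $\alpha'$ therefore satisfies
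\[
 H\le\frac{(\alpha-\alpha')^2}{\alpha'(1-\alpha')}\le288\,\varepsilon^2\alpha\le\frac1{2d}.
\]
The weighted inequality of arithmetic and geometric means gives $\alpha'a+(1-\alpha')b\ge e^{-H}a^\alpha b^{1-\alpha}$ for $a,b>0$.
Applying this to support functions, we obtain
\[
 \K_s\cap\K_{s'}\supseteq e^{-H}\,\K_{s_0}^\alpha\K_{s_1}^{1-\alpha}.
\]
By \ref{F:logBM} and the log-concavity of $w$,
\[
 \frac{\lambda_d(\K_s\cap\K_{s'})}{\lambda_d(\K_s)}\ge e^{-1/2}\,\frac{q(s_0)^\alpha q(s_1)^{1-\alpha}}{q(s)}\ge\frac{e^{-1/2}}4\ge\frac17 .
\]
Here we used that $q(s_0)\wedge q(s_1)\ge\frac14\big(q(s)\vee q(s')\big)$ by \ref{F:1d}.
The same argument with $\alpha$ and $\alpha'$ interchanged gives the bound relative to $\K_{s'}$.
\end{proof}

\begin{lemma}\label{L:information}
Impose Assumption \ref{A:segment}.
Let $p_1$ be the density of $X$, and let $1-\Phi(s)=e^{-L}\le1/2$.
For all $x\in(1-\frac1{2d})\K_s$, the likelihood ratio $\iota(x,s):=1/\big(\lambda_d(\K_s)p_1(x)\big)$ satisfies
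\[
 \log\iota(x,s)\le(20d)\vee\Big(\Big(1-\frac1{16d}\Big)L\Big).
\]
\end{lemma}

\begin{proof}
Put $\Delta:=s-s_0\ge1/4$, and define $\beta$ and $\zeta$ by
\[
 w(s_0)=e^{d\beta}w(s),\qquad\lambda_d(\K_{s_0})=e^{d\zeta}\lambda_d(\K_s).
\]
The body at the midpoint of $s_0$ and $s$ contains $\frac12\K_{s_0}$.
Therefore $1\ge q\big(\frac{s_0+s}2\big)\ge q(s_0)e^{-d\beta/2}2^{-d}$, which gives $\beta\ge-5$.

For $0\le t\le1/(2d)$ we have $x\in(1-t)\K_s\subseteq\K_{s-t\Delta}$ and $w(s-t\Delta)\ge e^{td\beta}w(s)$.
Integrating over $t$ and using Jensen's inequality yields
\begin{equation}\label{E:iota}
 \iota(x,s)\le\frac{2d\,e^{-\beta/4}}{\Delta\,q(s)}.
\end{equation}
If $L<16d$, then $q(s)\ge e^{-L}$ shows $\iota\le8d\,e^{5/4+16d}\le e^{20d}$.
So let $L\ge16d$.
If $\beta+\zeta\le L/(2d)$, then $q(s)\ge e^{-L/2}/4$, and thus $\iota\le32d\,e^{5/4+L/2}\le e^{15L/16}$.

It remains to treat the case $\beta+\zeta>L/(2d)$.
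The functions $\log w$ and $s\mapsto\lambda_d(\K_s)^{1/d}$ are concave, so that
\[
 q(s+t\Delta)\le q(s)\exp\big(-td(\beta+e^\zeta-1)\big),\qquad t\ge0 .
\]
Here $\beta+e^\zeta-1\ge\beta+\zeta>8$.
Integrating over $t\ge0$ gives $\Delta\,q(s)\ge d(\beta+e^\zeta-1)e^{-L}$, and \eqref{E:iota} becomes
\[
 \iota(x,s)\le\frac{2e^L}{(\beta+e^\zeta-1)\,e^{\beta/4}} .
\]
If $\beta\ge L/(4d)$, the denominator is at least $8e^{L/(16d)}$.
Otherwise $\zeta>L/(4d)$, and it is at least $(e^{L/(4d)}-6)e^{-5/4}\ge2e^{L/(16d)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sets}]
Apply \ref{F:needle} in $\R^{k+1}$ to the product of $\one_{\mathsf A}-u$ with the density of $Z$.
Conditionally on the segment containing $Z$, the event $\{Z\in\mathsf A\}$ still has probability $u$.
After a suitable affine parametrization of the segment, Assumption \ref{A:segment} holds.
Both quantities to be bounded are expectations of concave functions of $P_{\mathsf A}$.
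By Jensen's inequality they can only decrease if we condition on the segment in addition to $X$.
It therefore suffices to prove the claims under Assumption \ref{A:segment}, with $S$ in place of $Z$.

We identify $s$ with $v=\Phi(s)$, which is uniformly distributed, and put $\mathsf J:=[u/4,1-u/4]$.
Both $\mathsf J\cap\mathsf A$ and $\mathsf J\setminus\mathsf A$ have measure at least $u/2$.

\textit{Ad a):}
Let $\delta:=\frac u{80}\sqrt{(\log(4/u)\wedge d)/d}$, and let $\mathsf M$ be the set of pairs $(v,v')\in(\mathsf J\cap\mathsf A)\times(\mathsf J\setminus\mathsf A)$ with $|v-v'|\le\delta$.
We claim that $\lambda_2(\mathsf M)\ge\delta^2/4$.
This is clear if $\mathsf A$ fills exactly half of some subinterval of $\mathsf J$ of length $\delta$.
Otherwise, by continuity, one of the two sets $\mathsf J\cap\mathsf A$ and $\mathsf J\setminus\mathsf A$ fills more than half of every such subinterval.
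Then each point of the other set has partners of measure at least $\delta/2$, and $\lambda_2(\mathsf M)\ge u\delta/4\ge\delta^2/4$.

Let $\Lambda(v):=\E\big((\one_{\mathsf A}(S)-P_{\mathsf A})^2\mid\Phi(S)=v\big)$.
The function $t\mapsto t\sqrt{\log(1/t)\wedge d}$ increases on $(0,1/2]$, so Lemma \ref{L:overlap} or its mirror image applies to every pair in $\mathsf M$.
Since $(1-P_{\mathsf A})^2+P_{\mathsf A}^2\ge1/2$, we get $\Lambda(v)+\Lambda(v')\ge1/14$ on $\mathsf M$.
Integrating over $\mathsf M$ gives
\[
 \frac{\delta^2}{56}\le2\delta\int_0^1\Lambda(v)\,\d v=2\delta\,\E\big(P_{\mathsf A}(1-P_{\mathsf A})\big),
\]
which implies a).

\textit{Ad b):}
Consider the event $\mathsf G:=\{\Phi(S)\in\mathsf J\cap\mathsf A,\ X\in(1-\frac1{2d})\K_S\}$.
Since $(1-\frac1{2d})^d\ge1/2$, we have $\Pb(\mathsf G)\ge u/4$.
On $\mathsf G$, Lemma \ref{L:information} applies with $L\le\log(4/u)$.
As $\log(1/u)\ge48d$, it gives $\iota(X,S)\le u^{-1+1/(32d)}$.
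By Bayes' formula, $\Pb(\mathsf G\mid X)\le u\cdot u^{-1+1/(32d)}$.
Hence $\Pb(\mathsf G\mid X)\le P_{\mathsf A}\wedge u^{1/(32d)}$, and taking expectations proves b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:entropy}]
By Proposition \ref{P:sets} and Lemma \ref{L:sets to entropy} in the appendix, \eqref{E:sdpi} holds for all functions of $Z$, in particular for functions of $Y$.
Thus the update of the first block contracts relative entropy by $1-c/d$.
The update of the second block does not increase it.
The bound for the full chain follows as in Section \ref{S:gibbs}.
\end{proof}

\section{Applications}\label{S:applications}

\subsection{Wasserstein ergodicity}

The upper bounds in \cite[Section 4.2]{H} transfer a rate from one block to the whole sampler if the conditional distributions are Lipschitz in Wasserstein distance.
For log-concave targets we obtain explicit rates without such a condition.

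\begin{corollary}\label{C:wasserstein}
Impose Assumption \ref{A:lc}, and let $s_\pi^2$ be the trace of the covariance matrix of $\pi$.
\begin{enumerate}[label=\alph*)]
\item For all initial distributions $\mu$ and all $n\ge1$,
\[
 W_{\|\cdot\|}(\mu\,\mathtt{RGibbs}^n,\pi)\le s_\pi\Big(1-\frac1{8d}\Big)^{n-1/2}\sqrt{\chi^2(\mu_2\mid\pi_2)}.
\]
\item Let $p$ be even in $x$, and let $y_0$ lie in the interior of $\{p_2>0\}$.
Put $\mathsf B:=\{y\mid p(0,y)\ge p(0,y_0)/e\}$ and
\[
 H_n:=\Big(1-\frac cd\Big)^{n-1}\left(2+k\log(ed)+\log\frac1{p_2(y_0)\lambda_k(\mathsf B)}\right).
\]
Then for all $x_0$ and $n\ge1$, the distribution $\nu_n:=\mathtt{Gibbs}^n((x_0,y_0),\cdot)$ satisfies
\[
 \KL(\nu_n\mid\pi)\le H_n\qquad\text{and}\qquad W_{\|\cdot\|}(\nu_n,\pi)\le Cs_\pi\big(H_n+\sqrt{H_n}\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
\textit{Ad a):}
A 1-Lipschitz function has variance at most $s_\pi^2$.
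Kantorovich--Rubinstein duality thus gives $W_{\|\cdot\|}(\nu,\pi)\le s_\pi\sqrt{\chi^2(\nu\mid\pi)}$.
Now use \eqref{E:chi2} and Theorem \ref{T:gap}.

\textit{Ad b):}
Condition on $Y=y_0$, so that $X$ is uniform on $\K_{(y_0,T)}$ given $T$.
Define $\eta\in[0,1]$ by $X\in(1-\eta)\partial\K_{(y_0,T)}$.
Then $\eta$ has the Beta$(1,d)$ distribution, and $\E\log(1/\eta)=\sum_{i\le d}1/i\le\log(ed)$.
Since $p(0,y_0)\ge e^{-T}$, log-concavity gives $p\big(X,(1-\eta)y_0+\eta y\big)\ge e^{-T-1}$ for all $y\in\mathsf B$.
Hence $p_1(X)\ge\eta^k\lambda_k(\mathsf B)e^{-T-1}$.
The variable $T+\log p(X,y_0)$ has mean one, so
\[
 \KL(\nu_1\mid\pi)=\E\left(\log\frac{p(X,y_0)}{p_2(y_0)p_1(X)}\ \Big|\ Y=y_0\right)\le H_1 .
\]
Theorem \ref{T:entropy} now gives the first bound.
For the second, the inequality \cite[Corollary 2.3]{BV} states that
\[
 W_{\|\cdot\|}(\nu,\pi)\le\frac2a\Big(\frac32+\log\int e^{a\|z-z_0\|}\pi(\d z)\Big)\Big(\KL(\nu\mid\pi)+\sqrt{\KL(\nu\mid\pi)/2}\Big)
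\]
for all $a>0$ and $z_0$.
If $z_0$ is the mean of $\pi$ and $a=c/s_\pi$, the integral is at most $C$ by Borell's lemma.
\end{proof}

In particular, $O\big(d\log(2+H_1/\varepsilon)\big)$ iterations bring the relative entropy below $\varepsilon$.
The quantity $p_2(y_0)\lambda_k(\mathsf B)$, which measures how atypical the starting point is, enters only through an iterated logarithm.

\subsection{Slice sampling}

\begin{example}[Product slice sampling]
Consider a density on $\R^d$ proportional to $g_0g_1\cdots g_k$.
The product slice sampler \cite{RR99} draws independent levels $t_i$ uniformly from $(0,g_i(x))$ for $1\le i\le k$.
It then draws the new state from the reference density $g_0$ restricted to $\bigcap_i\{g_i\ge t_i\}$.
With $y_i:=-\log t_i$, this is the Gibbs sampler for
\[
 p(x,y)\propto g_0(x)\prod_{i=1}^ke^{-y_i}\,\one_{\{g_i(x)\ge e^{-y_i}\}} .
\]
If all $g_i$ are log-concave, then so is $p$, and Theorem \ref{T:gap} applies to the residual version of the algorithm.
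If they are also even, both theorems apply to the algorithm as it stands.
Its spectral gap is then at least $(1-o(1))/d$, and it contracts entropy by $1-c/d$, for every such reference density and any number of factors.
The slices are not nested for $k\ge2$, so the arguments based on level set volumes in \cite{NRS,Sch,H} do not apply.
\end{example}

\begin{example}[Optimality]\label{Ex:cone}
Let $X\in\R^d$ have density proportional to $e^{-\|x\|}$, and let $Y_1:=\|X\|+E$ with an independent standard exponential variable $E$.
This is simple slice sampling.
For $k>1$, append independent Gaussian coordinates $Y_2,\dots,Y_k$.
The joint density is log-concave and even in $x$, so $R=X$.
Since $\Var Y_1=d+1$ and $\Var(Y_1\mid X)=1$, we have $\gap(R,Y)\le1/(d+1)$.
\end{example}

\begin{example}[Affine shifts do not suffice]\label{Ex:affine}
Exchange the roles of the blocks: let $d=1$, let $Y\in\R^k$ have density proportional to $e^{-\|y\|}$, and let $X:=\|Y\|+E$.
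For $a\in\R^k$ put $F(y):=\|y\|-a\cdot y$.
Then $\Var F(Y)\ge k$, whereas $X-a\cdot Y-F(Y)=E$ has variance one.
By \eqref{E:dirichlet}, $\gap(X-a\cdot Y,Y)\le1/k$ for every $a$.
The residual $R=E-1$, on the other hand, is independent of $Y$.
\end{example}

\appendix
\section*{Appendix}

\section{Auxiliary lemma for Section \ref{S:gap}}

The following lemma is the analogue for exponentials of the variance bound for even powers in \cite{OAI}.
Steps 1 and 2 of the proof are the tensor estimate and the density argument of that paper.
We include them to make clear that no symmetry is needed.

\begin{lemma}\label{L:variance}
Let $\psi_j(z)=\exp(a_j\cdot z+b_j)$, $1\le j\le N$, be non-constant functions on $\R^n$, $n\ge2$.
Let $Z$ have a density proportional to $\exp(-a_0\cdot z-\sum_j\psi_j(z))$, under which all $\psi_j$ are square integrable.
Put $e_j:=\E\psi_j$ and $c_j:=\Cov(\psi_j,\log\psi_j)$.
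Then every $f=\sum_j\beta_j\psi_j$ satisfies
\[
 \min_{\ell\text{ affine}}\E(f-\ell)^2\le\sum_j\beta_j^2\,\frac{e_jc_j}{e_j+c_j}.
\]
\end{lemma}

\begin{proof}
By dominated convergence we may add $\varepsilon\|z\|^2/2$ to the potential, and after a translation we may assume $\E Z=0$.
Denote the resulting potential by $\mathcal V$, and its Hessian by $H=\varepsilon I+\sum_j\psi_ja_ja_j^T$.

We use the moment map \cite{CK,Fa}, in the form given in \cite[Section 3.1]{LSX}.
For a centred distribution with smooth potential and $H\succeq\varepsilon I$, there is a smooth convex $\varphi$ such that $\nabla\varphi$ is a diffeomorphism of $\R^n$ pushing $e^{-\varphi}\lambda_n$ forward to that distribution.
Moreover $\tau:=\nabla^2\varphi\circ(\nabla\varphi)^{-1}$ is positive definite and bounded.

Repeated coordinate indices are summed.
For a vector field $\xi$ let $\delta\xi:=\xi\cdot\nabla\mathcal V-\operatorname{div}\xi$, so that $\delta$ is the adjoint of $\nabla$.
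Integration by parts with respect to $e^{-\varphi}$ gives $\delta\tau^{\cdot j}=z^j$.
The tensor $\tau^{kl}\partial_l\tau^{ij}$ is the third derivative of $\varphi$, and hence fully symmetric.
If one of the smooth fields $\xi,\xi'$ has compact support, then
\begin{equation}\label{E:bochner}
 \E(\delta\xi\,\delta\xi')=\E\big(\partial_i\xi^k\,\partial_k\xi'^i+\xi^TH\xi'\big).
\end{equation}
Let $Ah:=\delta(\tau\nabla h)=z\cdot\nabla h-\tr(\tau\nabla^2h)$.
For $\phi\in C_c^\infty(\R^n)$ define
\[
 B:=\nabla^2\phi,\qquad S:=\tau B\tau,\qquad w^i:=\delta S^{\cdot i},\qquad u:=\delta w .
\]
The symmetry just mentioned gives $w=\tau\nabla(A-1)\phi$.
Hence $u=A(A-1)\phi$, and
\begin{equation}\label{E:hessian}
 \E\big(A\phi\,(A-1)\phi\big)=\E(u\phi)=\E\tr\big((\tau B)^2\big).
\end{equation}

\textit{Step 1: $\E u^2\ge\E(w^THw)+\mathcal H$, where $\mathcal H:=\E\tr(HS\tau^{-1}S)$.}
Apply \eqref{E:bochner} to corresponding columns of $(\tau B)^2$ and $\tau$, and then to those of $S$ and $\tau B$.
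With $Dw$ denoting the Jacobian matrix of $w$, this gives
\begin{align*}
 \E\tr\big((\tau B)^2\big)&=\mathcal H+\E J_1,& J_1&:=\partial_i\big((\tau B)^2\big)^k_{\ j}\;\partial_k\tau^{ij},\\
 \E\tr(Dw\,\tau B)&=\mathcal H+\E J_2,& J_2&:=\partial_kS^{ij}\;\partial_j(\tau B)^k_{\ i}.
\end{align*}
All these scalars are invariant under linear changes of coordinates.
At a given point we may thus assume $\tau=I$ and $B=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$.
There the tensors $M_{ijk}:=\partial_k\tau^{ij}$ and $T_{ijk}:=\partial_i\partial_j\partial_k\phi$ are symmetric, and the product rule gives
\begin{align*}
 J_1&=\sum_{i,j,k}\Big(2\kappa_iT_{ijk}M_{ijk}+(\kappa_i^2+\kappa_i\kappa_j)M_{ijk}^2\Big),\\
 J_2&=\sum_{i,j,k}\Big(T_{ijk}^2+3\kappa_iT_{ijk}M_{ijk}+(\kappa_i^2+\kappa_i\kappa_j)M_{ijk}^2\Big).
\end{align*}
Symmetrizing in the indices, we find
\[
 2J_2-J_1=\sum_{i,j,k}\Big(2\Big(T_{ijk}+\frac{\kappa_i+\kappa_j+\kappa_k}3M_{ijk}\Big)^2+\frac{(\kappa_i-\kappa_j)^2}6M_{ijk}^2\Big)\ge0 .
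\]
In these coordinates $Dw$ is symmetric, because $w=\tau\nabla(A-1)\phi$.
Hence $\tr\big((Dw-\tau B)^2\big)\ge0$, and therefore
\[
 \E\tr\big((Dw)^2\big)\ge2\,\E\tr(Dw\,\tau B)-\E\tr\big((\tau B)^2\big)\ge\mathcal H .
\]
The claim follows from \eqref{E:bochner} with $\xi=\xi'=w$.

\textit{Step 2: every $F\in L^2$ that is orthogonal to all such $u$ is affine.}
Such an $F$ is a weak solution of the elliptic equation $A(A-1)F=0$.
It is therefore smooth, and
\begin{equation}\label{E:weak}
 \E\big(AF\,(A-1)\phi\big)=0,\qquad\phi\in C_c^\infty(\R^n).
\end{equation}
Write $|\nabla h|_\tau^2:=\nabla h^T\tau\nabla h$.
For $\rho\ge1$ let $\eta:=\eta_0(\cdot/\rho)$, where $0\le\eta_0\le1$ is smooth, compactly supported, and equal to one on the unit ball.
Since $\tau$ is bounded, $|\nabla\eta|_\tau$ and $|A\eta|$ are bounded uniformly in $\rho$.
Taking $\phi=\eta^4F$ in \eqref{E:weak}, and integrating $\E(\eta^2F\,AF)$ by parts, we get
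\begin{align*}
 \|\eta^2AF\|_2&\le K\big(\|F\|_2+\|\eta|\nabla F|_\tau\|_2\big),\\
 \|\eta|\nabla F|_\tau\|_2^2&\le K\|F\|_2\big(\|\eta^2AF\|_2+\|\eta|\nabla F|_\tau\|_2\big),
\end{align*}
with $K$ independent of $\rho$.
Thus $AF$ and $|\nabla F|_\tau$ belong to $L^2$.
It follows that $\phi_\rho:=\eta F$ satisfies $\phi_\rho\to F$ and $A\phi_\rho\to AF$ in $L^2$ as $\rho\to\infty$.
By \eqref{E:hessian} and \eqref{E:weak},
\[
 \lim_{\rho\to\infty}\E\tr\big((\tau\nabla^2\phi_\rho)^2\big)=\E\big(AF\,(A-1)F\big)=\lim_{\rho\to\infty}\E\big(AF\,(A-1)\phi_\rho\big)=0 .
\]
Hence $\nabla^2F=0$.

\textit{Step 3: conclusion.}
From here on, sums over $j$ are written out.
A cutoff argument shows $\E A\psi_j=0$, that is, $c_j=\E(\psi_j\,a_j^T\tau a_j)$.
Integrating by parts once and twice gives
\[
 \E(u\psi_j)=\E(\psi_j\,a_j\cdot w)=\E(\psi_j\,a_j^TSa_j).
\]
By the Cauchy--Schwarz inequality,
\[
 \frac{(\E u\psi_j)^2}{e_j}\le\E\big(\psi_j(a_j\cdot w)^2\big),\qquad
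 \frac{(\E u\psi_j)^2}{c_j}\le\E\big(\psi_j\,a_j^TS\tau^{-1}Sa_j\big).
\]
Summing over $j$ and using Step 1, we obtain $\sum_j(e_j^{-1}+c_j^{-1})(\E u\psi_j)^2\le\E u^2$.
Consequently
\[
 (\E uf)^2\le\E u^2\cdot\sum_j\beta_j^2\,\frac{e_jc_j}{e_j+c_j}.
\]
By Step 2, we can let $u$ converge in $L^2$ to the component of $f$ orthogonal to the affine functions.
\end{proof}

\section{Auxiliary lemma for Section \ref{S:entropy}}

The first half of the following proof is the dyadic truncation argument of \cite{BCLS}.
It controls the values of $f$ up to $e^{Cd}$.
Larger values are handled with part b) of Proposition \ref{P:sets}.

\begin{lemma}\label{L:sets to entropy}
Let $(X,Z)$ be any pair of random variables that satisfies the conclusions of Proposition \ref{P:sets} for all measurable $\mathsf A$.
Then $\Ent\E(f\mid X)\le(1-c/d)\Ent f$ for all $f=f(Z)\ge0$ with finite entropy.
\end{lemma}

\begin{proof}
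Assume $\E f=1$, and put $g:=\E(f\mid X)$ and $\varphi(a,b):=a\log(a/b)-a+b\ge0$.
We have to show $\Ent f\le Cd\,\mathcal D$, where
\[
 \mathcal D:=\Ent f-\Ent g=\E\varphi(f,g).
\]
Let $\mathcal E(h):=\E\Var(h\mid X)$.
The elementary inequality $\Var\sqrt f\le\Ent f$, applied conditionally on $X$, gives $\mathcal E(\sqrt f)\le\mathcal D$.
Part a) and Cheeger's inequality \cite{LaS} yield $\Var h\le Cd\,\mathcal E(h)$ for all $h=h(Z)$.
They also yield
\begin{equation}\label{E:cheeger}
 \big(\log(1/u)\wedge d\big)\,\E h^2\le Cd\,\mathcal E(h)\qquad\text{if }h\ge0\text{ and }\Pb(h>0)\le u\le1/2 .
\end{equation}

Let $\mathsf B_j:=\{2^j<f\le2^{j+1}\}$ and $a_j:=\E(f\one_{\mathsf B_j})$.
On $\{f\le4\}$ we have $\varphi(f,1)\le9(\sqrt f-1)^2$, and $\E(\sqrt f-1)^2\le2\Var\sqrt f$.
Hence
\begin{equation}\label{E:dyadic}
 \Ent f=\E\varphi(f,1)\le Cd\,\mathcal D+2\sum_{j\ge2}j\,a_j .
\end{equation}
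For $j\ge2$ let $h_j:=\big((\sqrt f\wedge2^{j/2})-2^{(j-1)/2}\big)\vee0$.
Then $\Pb(h_j>0)\le2^{1-j}$, $\E h_j^2\ge ca_j$, and $\sum_j\mathcal E(h_j)\le\mathcal E(\sqrt f)$.
Therefore \eqref{E:cheeger} gives
\begin{equation}\label{E:moderate}
 \sum_{j\ge2}(j\wedge d)\,a_j\le Cd\,\mathcal D,\qquad\text{and in particular}\qquad\E\big(f\one_{\{f>4^d\}}\big)\le C\mathcal D .
\end{equation}

Now let $j\ge70d$, so that $\Pb(\mathsf B_j)\le2^{-j}\le e^{-48d}$.
Put $\kappa:=1/(32d)$ and $P_j:=\Pb(\mathsf B_j\mid X)\wedge2^{-\kappa j}$.
By part b), $a_j\le8\cdot2^j\,\E P_j$.
Given $X$, we distinguish two kinds of indices.
If $g\le2^{(1-\kappa/2)j}$, then on $\mathsf B_j$ we have $\varphi(f,g)+f\ge f\log(f/g)\ge\kappa j2^j/3$.
Thus
\[
 \kappa j2^jP_j\le3\,\E\big((\varphi(f,g)+f)\one_{\mathsf B_j}\mid X\big).
\]
For the other indices we use $\kappa j2^jP_j\le C2^{(1-\kappa/2)j}$.
These terms grow geometrically and sum to at most $Cg$.
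They occur only if $g>2^{35d}$, and then $g\le2\,\E(f\one_{\{f>4^d\}}\mid X)$.
Summing over $j$, taking expectations and using \eqref{E:moderate}, we obtain
\[
 \kappa\sum_{j\ge70d}j\,a_j\le C\mathcal D+C\,\E\big(f\one_{\{f>4^d\}}\big)\le C\mathcal D .
\]
Together with \eqref{E:dyadic} and \eqref{E:moderate}, this proves the lemma.
\end{proof}

\end{document}
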